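# The shortest confidence intervals for high-dimensional multi-task regression without sparsity

Claude

*Autonomous unpublished manuscript*

**Public summary**

- We find the exact efficiency bound for a row of the coefficient matrix, including when the matrix cannot be estimated consistently.
- One procedure attains the bound without knowing the signals, the design covariance or the error density.
- Other tasks can strictly shorten the interval for a given task, even when all errors are independent.

**Abstract:** Efficiency theory for high-dimensional regression assumes that the coefficient matrix can be estimated consistently, which limits the number of signals to about $n/\log p$. We remove this assumption for well-conditioned Gaussian designs with $p/n\to\infty$, a fixed number of tasks and a sparse precision row for the target predictor. The coefficient matrix may be any matrix of bounded norm, and the error density is unknown. The optimal asymptotic covariance is the classical one, with the error density replaced by its convolution with the Gaussian law of the signals that cannot be located. The set of these signals minimizes an explicit submodular entropy criterion. We construct confidence intervals that are valid for all such matrices and attain the bound for almost all arrangements of the rows. We also prove that no valid interval is shorter.

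**Keywords:** confidence interval; semiparametric efficiency; multi-task regression; feature screening; local asymptotic normality

## 1 Introduction

Studies in genomics and imaging often regress several responses on far more predictors than there are samples, and then ask for the effect of one predictor. Many of the other predictors may have small effects that together explain a substantial share of the variance. It is then unclear how short a valid confidence interval can be, and whether the other responses help.

For sparse models the answer is known. Let $\theta_{jj}$ be the $j$th diagonal entry of the design precision matrix. With Gaussian errors, debiased estimators$^{[1,2]}$ have asymptotic variance $\sigma^2\theta_{jj}/n$, which is the efficiency bound$^{[3]}$. This variance remains attainable up to nearly $n/\log p$ signals if the precision matrix is sparse enough$^{[4]}$. The multi-task procedures in Refs. [5, 6] have the same variance. Building on hybrid orthogonalization$^{[7]}$, Ma, Li and Xu$^{[8]}$ proposed a two-step projection estimator that allows more than $n/\log p$ important signals. They assume that an independent screening step finds these signals and that all other signals are negligible. This leaves two questions open: which signals can be found, and what is the best interval when the others are not negligible?

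Without sparsity, root-$n$ inference is still possible when the target row of the precision matrix is sparse, and the minimax rate is known up to constants$^{[9-11]}$. Exact variances are known for particular debiased convex estimators when $p\asymp n$$^{[12,13]}$. Ref. [14] studies that regime with a dense precision matrix. To our knowledge, no exact efficiency bound is available for $p/n\to\infty$ once consistent estimation fails.

The closest results concern signal recovery under i.i.d. designs. Reeves et al.$^{[15]}$ proved an all-or-nothing transition for binary signals with fewer than $\sqrt p$ nonzero entries. Luneau et al.$^{[16]}$ computed the mutual information and the Bayes estimation error for one response, a known channel, a known discrete prior and more than $p^{8/9}$ nonzero entries. Their variational formula is the scalar predecessor of our criterion (2). Jin and Rao$^{[17]}$ obtained log-determinant thresholds for recovering a fixed number of rows from several responses. The division into decoded signals and signals treated as noise comes from multiple-access communication$^{[18,19]}$. None of these works treats confidence intervals.

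In this paper we answer both questions. An entropy criterion determines which signals can be removed. The Fisher information of the error plus the remaining signals then determines the shortest interval. Nothing is lost by not knowing the signals, the design covariance or the error density, so adaptive estimation in the sense of Bickel$^{[20]}$ survives the failure of consistency.

Section 2 gives the model, the bound and the procedure. Section 3 states the theorems, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

**Notations.** The $k$th row of $B$, written as a column, is $b^k$, and $\operatorname{supp}(B)$ is the set of nonzero rows. The $r$th column of $X$ is $X_r$. We write $\|\cdot\|$ for Euclidean and Frobenius norms, $\preceq$ for the Loewner order, and $\mathcal W_2$ for the quadratic Wasserstein distance. The upper $\alpha/2$ normal quantile is $c_\alpha$. Positive constants $c,C$ do not depend on $n$.

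## 2 Inference procedure via a calibrated score estimator

### 2.1 Model setting

We observe $n$ independent samples from

$$y=B^\top x+e,\qquad x\sim N(0,\Sigma),\qquad B\in\mathbb R^{p\times q},\tag{1}$$

where $e$ has density $f$ and is independent of $x$. In matrix form, $Y=XB+E$. The number of tasks $q$ and the density $f$ are fixed, while $p$, $\Sigma$ and $B$ depend on $n$.

The target is the row $b^j$. We label the other predictors $1,\dots,d$, where $d=p-1$. Write

$$x_j=\gamma^\top x_{-j}+z,\qquad z\sim N(0,1/\theta_{jj}),$$

where $z$ is independent of $x_{-j}$.

For $M\succeq0$, let $f_M$ be the density of $e$ plus an independent $N(0,M)$ vector. Its score, entropy and Fisher information are

$$\psi_M=-\nabla\log f_M,\qquad H(M)=-\int f_M\log f_M,\qquad \mathcal I(M)=\int\psi_M\psi_M^\top f_M .$$

Put $\ell=\log(p/n)$ and $\lambda=\ell/n$. For $T\subset[d]$ and $a>0$, define

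$$M_T=\sum_{k\in T}b^kb^{k\top},\qquad F_a(T)=H(M_T)+a\lambda\,|T^c|.\tag{2}$$

The first term of $F_a$ is the uncertainty left in one response vector when the rows in $T$ are not located. The second term charges $a\ell$ nats, spread over $n$ samples, for locating each other row.

Let $T_a$ be the largest minimizer of $F_a$. We call the rows outside $T_1$ *important*. The efficiency bound is the value at $a=1$ of

$$V_n(a)=\theta_{jj}\,\mathcal I(M_{T_a})^{-1}.\tag{3}$$

We also need a class of densities. Let $\mathcal F(L)$ consist of the positive densities $g$ on $\mathbb R^q$ such that $\log g(w)+L\|w\|^2/2$ is convex and $\int\|w\|^4g\le L$. For such $g$, let $\psi_g(w)$ be any vector satisfying

$$\log g(w+v)\ge\log g(w)-\psi_g(w)^\top v-L\|v\|^2/2\quad\text{for all }v.\tag{4}$$

It equals $-\nabla\log g(w)$ wherever $g$ is differentiable.

### 2.2 Calibrated score estimator

The main difficulty is to screen and to infer from the same observations. Splitting off a fixed fraction of the sample would lose efficiency. Instead we hide the target predictor from the screening step, and use a small known perturbation to measure how the fitted scores respond to a shift.

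For a sample of size $n'$, the *nodewise residual* is the residual of the lasso that minimizes $\|X_j-X_{-j}v\|^2/(2n')+4\sqrt{\log(p)/n'}\,\|v\|_1$. The constants $L_1$ and $L_2$ below are tuning constants.

**Algorithm 1**

*Step 1 (pilot).* Set aside $n_0=\lceil n^{3/4}\rceil$ samples. On them, compute the nodewise residual $\tilde z$ and $\tilde b=Y^\top\tilde z/\|\tilde z\|^2$. From now on $X,Y$ denote the other $n_1=n-n_0$ samples. Let $\hat z$ be their nodewise residual and let $\hat\theta=n_1/\|\hat z\|^2$.

*Step 2 (perturbation).* Draw $G\in\mathbb R^{n_1\times q}$ with independent standard normal entries. Set $\eta=n^{-1/8}$ and
$$W=Y-X_j\tilde b^\top+\eta G .$$

*Step 3 (scores).* Compute a matrix $\Psi\in\mathbb R^{n_1\times q}$ from $(X_{-j},W)$ alone.

*Step 4 (calibration).* Set $\hat Q=\Psi^\top G/(n_1\eta)$, $\hat J=\Psi^\top\Psi/n_1$ and
$$\hat b=\tilde b+\hat\theta\,\hat Q^{-1}\Psi^\top\hat z/n_1,\qquad \hat V=\hat\theta\,\hat Q^{-1}\hat J\hat Q^{-\top}.$$

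*Step 5 (output).* Let $\mathcal C$ be the event that all singular values of $\hat Q$ and $\hat J$ lie in $[1/L_2,L_2]$ and that $\max_{r\ne j}\|\Psi^\top X_r\|\le L_2\sqrt{n\log p}$. On $\mathcal C$, report
$$CI_t=\hat b_t\pm c_\alpha\sqrt{\hat V_{tt}/n_1},\qquad t=1,\dots,q.$$
Otherwise report $CI_t=\mathbb R$.

The efficient choice in Step 3 is a penalized likelihood. Let $w_i$ and $x_i$ be the rows of $W$ and $X_{-j}$, and fix $\epsilon\in(0,1)$. Over $\|B'\|\le L_1$ and $g\in\mathcal F(L_1)$, take

$$(\hat B,\hat g)\in\arg\min\Big\{-\frac1{n_1}\sum_i\log g(w_i-B'^\top x_i)+(1+\epsilon)\lambda\,|\operatorname{supp}(B')|\Big\}.\tag{5}$$

The rows of $\Psi$ are $\Psi_i=\psi_{\hat g}(w_i-\hat B^\top x_i)$. When the norm constraint is slack, $\Psi$ is exactly orthogonal to the selected predictors and approximately orthogonal to the others. This is the hybrid orthogonality of Refs. [7, 8], now on the response side.

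Several ingredients have precedents. Conditioning on everything except $X_j$ follows conditional randomization tests$^{[21]}$, and the constraint on $\Psi^\top X_r$ follows Ref. [9]. The Gaussian perturbation is related to data fission$^{[22]}$ and to perturbation estimates of degrees of freedom$^{[23]}$. Criterion (5) is a minimum-complexity estimator in the sense of Ref. [24].

## 3 Theoretical properties

Fix a constant $L\ge1$.

**Condition 1.** $p/n\to\infty$. The matrix $\Sigma$ has unit diagonal and eigenvalues in $[1/L,L]$.

**Condition 2.** $s^*\log p=o(\sqrt n)$, where $s^*=\max(1,\|\gamma\|_0)$.

**Condition 3.** $\|B\|^2\le L$, and $f$ is a differentiable, mean-zero member of $\mathcal F(L)$.

Condition 2 is stronger than the corresponding condition in Ref. [8], but it involves only row $j$ of the precision matrix. Some such condition is needed. For $s^*\le p^c$ with $c<1/2$, the minimax length has order $n^{-1/2}+s^*\log(p)/n$ (Ref. [10]).

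Condition 3 imposes neither sparsity nor a minimum signal strength. It covers correlated Gaussian errors, finite Gaussian mixtures, logistic errors and the Student errors simulated in Ref. [8].

Throughout, $L_1$ is sufficiently large in terms of $(L,q)$, and $L_2$ is sufficiently large in terms of $(L,L_1,q)$.

**Proposition 1.** *Under Conditions 1 and 3, the following hold for fixed $0<a<a'$.*

*(a) $F_a$ is submodular and has a largest minimizer. Moreover, $T_a\subset T_{a'}$ and $cI\preceq V_n(a)\preceq V_n(a')\preceq CI$.*

*(b) $T_a$ contains every $k$ with $\|b^k\|^2<c\lambda$ and no $k$ with $\|b^k\|^2>C\lambda$. In particular, $|T_a^c|\le C/\lambda$.*

*(c) If $D$ minimizes $F_a$ and $D'$ minimizes $F_{a'}$, each up to $o(1)$, then $\operatorname{tr}M_{D\setminus D'}\to0$.*

Our first theorem gives validity. It holds along every sequence $(B,\Sigma)$ satisfying the conditions, and hence uniformly.

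**Theorem 1.** *Assume Conditions 1–3.*

*Part a: For any measurable rule in Step 3,*
$$\liminf_n\mathbb P(b^j_t\in CI_t)\ge1-\alpha .$$
*If $\mathbb P(\mathcal C)\to1$, then $\sqrt n\,\hat V^{-1/2}(\hat b-b^j)\Rightarrow N(0,I_q)$.*

*Part b: Let column $t$ of $\Psi$ be the residual of the lasso minimizing $\frac12\|W_t-X_{-j}v\|^2+L_2\sqrt{n\log(p)/q}\,\|v\|_1$. Then $\mathbb P(\mathcal C)\to1$, so the intervals have length $O_P(n^{-1/2})$.*

An efficiency bound for an individual $B$ must exclude procedures that know where its signals are. We express this in the usual way, by symmetry.

**Definition 1 (local experiment).** An *arrangement* consists of a permutation $\pi$ of $[d]$ and signs $\varsigma_k\in\{\pm1\}$. It moves $\varsigma_kb^k$ to position $\pi(k)$, producing a matrix $B_\pi\in\mathbb R^{d\times q}$. The covariance $\Sigma$ is not changed. For $h\in\mathbb R^q$, let $\mathbb P_h$ be the law under which the arrangement is uniformly random and

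$$y=b^jx_j+B_\pi^\top x_{-j}+n^{-1/2}hz+e.$$

This is model (1) with target row $b^j+h/\sqrt n$.

**Theorem 2.** *Assume Conditions 1–3 and fix $\epsilon\in(0,1)$.*

*Part a: Use the scores from (5). For every fixed $h$, we have $\mathbb P_h(\mathcal C)\to1$ and*
$$V_n(1)-o_P(1)I\preceq\hat V\preceq V_n(1+2\epsilon)+o_P(1)I .$$

*Part b: Suppose that $B$, $\Sigma$ and $f$ are known, and that the positions and signs of all rows outside $T_{1-\epsilon}$ are revealed. The resulting experiments $(\mathbb P_h)_h$ are locally asymptotically normal with information $V_n(1-\epsilon)^{-1}$. Consequently, for $c<c_\alpha$, no intervals $\mathcal J_n$ satisfy, for every $h$, both*
$$\liminf_n\mathbb P_h\big(b^j_t+h_t/\sqrt n\in\mathcal J_n\big)\ge1-\alpha$$
*and*
$$\mathbb P_h\Big(|\mathcal J_n|\le2c\sqrt{V_n(1-\epsilon)_{tt}/n}\Big)\to1 .$$

Part a holds for all but a vanishing fraction of arrangements. Its proof covers every arrangement when the predictors other than $x_j$ are uncorrelated. Coverage holds for all arrangements by Theorem 1. One can also guarantee root-$n$ length on the exceptional arrangements, at an arbitrarily small cost in level, by intersecting with the interval of Theorem 1b.

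The two parts of Theorem 2 immediately give the exact constant.

**Corollary 1.** *Suppose in addition that $\lim_{a\to1}\limsup_n\|V_n(a)-V_*\|=0$. Then the shortest attainable length is*
$$2c_\alpha\sqrt{(V_*)_{tt}/n}.$$
*More precisely, for each $\beta>0$, Algorithm 1 with (5) and small enough $\epsilon$ attains $1+\beta$ times this length. No valid interval attains $1-\beta$ times this length in the sense of Theorem 2b.*

The extra assumption is mild. The functions $V_n(\cdot)$ are bounded and monotone, so along a subsequence they converge to a function with at most countably many jumps. The assumption excludes a sample size lying exactly at a jump.

## 4 Examples

**Sparse and dense signals.** Suppose that $B$ has $s=o(n/\ell)$ nonzero rows. Comparing $T_a$ with the set of zero rows gives $H(M_{T_a})-H(0)\to0$. The bound is therefore the classical $\theta_{jj}\mathcal I(0)^{-1}$. If instead $\max_{k\ne j}\|b^k\|^2=o(\lambda)$, then $T_a=[d]$, and the whole signal acts as noise.

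**Gaussian errors.** If $e\sim N(0,\Omega)$, then

$$V_n(1)=\theta_{jj}(\Omega+M_{T_1}),\qquad T_1\in\arg\min_T\Big\{\log\det(\Omega+M_T)+\frac{2\log(p/n)}n|T^c|\Big\}.$$

Whether a row is important thus depends on its direction and on the other rows, as well as on its norm.

**The gain from other tasks.** Let the errors be independent across tasks with a common symmetric density $f_1$. Besides row $j$, let $B$ have $s$ nonzero rows, with each vector in $\{\pm\sqrt{\rho/s}\}^q$ appearing equally often. Assume $s\ell/n\to\mu$. Let $\kappa_\rho$ be the entropy of $f_1*N(0,\rho)$ minus the entropy of $f_1$.

The symmetries of $F_a$ act transitively on the nonzero rows, so its largest minimizer contains all of them or none. Writing $I(\cdot)$ for scalar Fisher information, we obtain for large $n$

$$V_n(1)_{tt}=\begin{cases}\theta_{jj}/I(f_1),&\mu<q\kappa_\rho,\\ \theta_{jj}/I(f_1*N(0,\rho)),&\mu>q\kappa_\rho .\end{cases}$$

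Up to $q\kappa_\rho\,n/\log(p/n)$ signals can therefore be absorbed at no cost. A method that uses only task $t$ is subject to the same formula with $q=1$. When $\kappa_\rho<\mu<q\kappa_\rho$, our interval is strictly shorter than every valid single-task interval. For $N(0,\sigma^2)$ errors the ratio of the optimal lengths is $\sqrt{1+\rho/\sigma^2}$.

## 5 Conclusions

We have determined the shortest confidence intervals for multi-task regression without assuming sparsity of the coefficient matrix. Sparsity is not needed for validity. It affects the length only through the minimizer of (2), and the resulting bound is attained adaptively.

The efficient rule (5) requires a search over subsets, and we do not claim that the bound is attainable in polynomial time. Theorem 1 applies to any faster rule, so finding the best polynomial-time variance is a natural next problem. A growing number of tasks and non-Gaussian designs also remain open.

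## Appendix

### A.1 Proof of Proposition 1

**Lemma 1.** *Fix $L'$.*

*(a) Every $g\in\mathcal F(L')$ satisfies $-C(1+\|w\|^2)\le\log g(w)\le C$ and $\|\psi_g(w)\|\le C(1+\|w\|)$.*

*(b) $\mathcal F(L')$ is compact under locally uniform convergence of $\log g$.*

*(c) Suppose $M_n$ is bounded, $g_n\in\mathcal F(L')$ and $\int|g_n-f_{M_n}|\to0$. Then $\psi_{g_n}-\psi_{M_n}\to0$ locally uniformly. Moreover, $\psi_M(w)$ is jointly continuous in $(M,w)$, and $H$ and $\mathcal I$ are continuous.*

*Proof.* Exponentiating (4) and integrating over $v$ gives
$$g(w)\exp\{\|\psi_g(w)\|^2/(2L')\}\le C.\tag{A1}$$
The moment bound gives a point $w_0$ with $\|w_0\|\le C$ and $g(w_0)\ge c$. By (A1), $\|\psi_g(w_0)\|\le C$. Then (4) at $w_0$ gives the lower bound on $\log g$, and (A1) gives the rest of (a). Part (b) follows from the Arzelà–Ascoli theorem and tightness.

Mixtures of log-convex functions are log-convex, so location mixtures of $f$ inherit its convexity property. Thus $f_M\in\mathcal F(C)$ for bounded $M$. By (A1), $\nabla f$ is bounded, so $f_M$ is differentiable.

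For (c), pass to a subsequence with $M_n\to M$. By (b), $\log g_n$ and $\log f_{M_n}$ converge locally uniformly to $\log f_M$. If $w_n\to w$, every limit point of $\psi_{g_n}(w_n)$ or $\psi_{M_n}(w_n)$ satisfies an inequality of the form (4) for $f_M$ at $w$. It therefore equals $\psi_M(w)$. Continuity of $H$ and $\mathcal I$ follows from (a) and the fourth-moment bound. ∎

As in Ref. [25], part (a) implies that, for laws $\nu,\nu'$ with bounded second moments,
$$\sup_{g\in\mathcal F(L')}\Big|\int\log g\,d(\nu-\nu')\Big|\le C\,\mathcal W_2(\nu,\nu').\tag{A2}$$

The score of a sum of independent vectors is the conditional expectation of the score of one summand. Hence $\mathcal I(M)$ is decreasing in $M$. Together with the Cramér–Rao inequality, this gives $cI\preceq\mathcal I(M)\preceq CI$ for bounded $M$. For bounded $M,\Delta\succeq0$, de Bruijn's identity gives
$$H(M+\Delta)-H(M)=\frac12\int_0^1\operatorname{tr}\{\Delta\,\mathcal I(M+v\Delta)\}\,dv\in[c\operatorname{tr}\Delta,\ C\operatorname{tr}\Delta].\tag{A3}$$

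The increment in (A3) decreases in $M$. So $F_a$ is submodular, and its minimizers are closed under unions. Adding or deleting one row in (A3) proves (b).

For (c), near-optimality and submodularity give
$$\begin{aligned}a'\lambda|D\setminus D'|-o(1)&\le H(M_{D\cup D'})-H(M_{D'})\\&\le H(M_D)-H(M_{D\cap D'})\le a\lambda|D\setminus D'|+o(1).\end{aligned}$$
Since $a<a'$, all these terms are $o(1)$, and (A3) proves (c). For exact minimizers the same inequalities give $T_a\subset T_{a'}$, which completes (a). ∎

### A.2 Proof of Theorem 1

We use the standard lasso bounds for Gaussian designs$^{[26,27]}$. With $n'$ samples and $s^*\log p=o(n')$, the nodewise estimate satisfies
$$\|\hat\gamma-\gamma\|_1=O_P\big(s^*\sqrt{\log(p)/n'}\big),\qquad\|X_{-j}(\hat\gamma-\gamma)\|^2=O_P(s^*\log p).$$
Together with $\|X_{-j}^\top z\|_\infty=O_P(\sqrt{n\log p})$, these give $\hat\theta=\theta_{jj}+O_P(n^{-1/2})$.

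On the pilot sample, $Y^\top z/\|z\|^2=b^j+O_P(n_0^{-1/2})$. By the Cauchy–Schwarz inequality, $\delta=b^j-\tilde b$ therefore satisfies
$$\|\delta\|=O_P\big(\sqrt{s^*\log(p)/n_0}\big)=o_P(\eta).$$
We condition on the pilot sample and treat $\delta=o(\eta)$ as fixed.

**Part a.** Define
$$v_i=z_i\delta+\eta G_i,\qquad e_i'=e_i+v_i,\qquad\zeta_i=\theta_{jj}z_i-G_i^\top\delta/\eta .$$
Then $w_i=(B_{-j}+\gamma\delta^\top)^\top x_i+e_i'$. The key identity is
$$\operatorname{Cov}(v_i,\zeta_i)=\delta-\delta=0 .$$
Thus $\zeta$ is independent of $(X_{-j},W)$. Its entries are independent Gaussians with variance $\sigma_\zeta^2=\theta_{jj}+\|\delta\|^2/\eta^2=\theta_{jj}+o(1)$.

By definition, $\theta_{jj}\Psi^\top z/n_1=\hat Q\delta+\Psi^\top\zeta/n_1$. On $\mathcal C$ we have $\Psi^\top\zeta=O_P(\sqrt n)$ and
$$\|\Psi^\top(\hat z-z)\|\le L_2\sqrt{n\log p}\,\|\hat\gamma-\gamma\|_1=o_P(\sqrt n).$$
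Since $(\hat\theta-\theta_{jj})\delta=o_P(n^{-1/2})$, it follows that on $\mathcal C$
$$\sqrt{n_1}(\hat b-b^j)=\hat Q^{-1}\Psi^\top\zeta/\sqrt{n_1}+o_P(1).$$

It remains to remove the dependence of $\hat Q$ on $\zeta$. Let
$$G_0=G-\mathbb E(G\mid\zeta)=G+\zeta\delta^\top/(\eta\sigma_\zeta^2),\qquad Q_0=\Psi^\top G_0/(n_1\eta).$$
Then $\zeta$ is independent of $(X_{-j},W,G_0)$. On $\mathcal C$,
$$Q_0-\hat Q=O_P\big(\|\delta\|\eta^{-2}n^{-1/2}\big)=o_P(1).$$
Given $(X_{-j},W,G_0)$ with $Q_0$ invertible, the vector $Q_0^{-1}\Psi^\top\zeta/\sqrt{n_1}$ is exactly $N(0,V_0)$, where $V_0=\sigma_\zeta^2Q_0^{-1}\hat JQ_0^{-\top}$. On $\mathcal C$, we have $V_0=\hat V+o_P(1)$ and $cI\preceq\hat V\preceq CI$. Coverage is automatic off $\mathcal C$, so both claims follow.

**A formula for $\hat Q$.** Given $(X_{-j},W)$, the $G_i$ are independent. Gaussian integration by parts gives
$$\mathbb E(G_i\mid e_i')=\eta\,\psi_{M_0}(e_i'),\qquad M_0=\operatorname{Cov}(v_i)\to0 .$$
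Also $\max_i\mathbb E(\|G_i\|^2\mid e_i')=O_P(\log n)$. If $\|\Psi\|^2=O_P(n)$, each entry of $\hat Q$ thus has conditional variance $O_P(\log(n)/(n\eta^2))$. Hence
$$\hat Q=\frac1{n_1}\sum_i\Psi_i\,\psi_{M_0}(e_i')^\top+o_P(1).\tag{A4}$$

**Part b.** The lasso optimality conditions give the required bound on $\Psi^\top X_r$. With probability tending to one, $\|\Psi\|^2\le\|W\|^2\le Cn$, and comparison with $v=0$ bounds the $\ell_1$ norm of each fitted coefficient vector by $CL_2^{-1}\sqrt{n/\log p}$.

Since $e'$ is independent of $X_{-j}$, we also have $\max_r\|\sum_ix_{ir}\psi_{M_0}(e_i')\|\le C\sqrt{n\log p}$ with probability tending to one. Finally, $\mathbb E\,w_i\psi_{M_0}(e_i')^\top=I$. So (A4) gives $\|\hat Q-I\|\le C/L_2+o_P(1)$. The Cauchy–Schwarz inequality in (A4) then bounds $\hat J$ from below. ∎

### A.3 Two lemmas for Theorem 2

From now on $x$ denotes $x_{-j}$ and $\Sigma$ denotes its covariance.

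**Lemma 2.** *Take $N\asymp n$ samples and a deterministic family of $e^{o(n)}$ spaces of linear functions of $x$, each of dimension $o(n)$. Let $u$ range over the $q$-vectors with $\mathbb E\|u\|^2\le C$ whose coordinates all lie in one of these spaces. Uniformly in $u$, the empirical law of $(e_i,u_i)_{i\le N}$ is within $o_P(1)$ of $f\otimes N(0,\operatorname{Cov}u)$ in $\mathcal W_2$.*

*Proof.* For fixed $u$, write $u_i=(\operatorname{Cov}u)^{1/2}\xi_i$ with $\xi_i$ standard Gaussian. The distance is at most $C$ times the corresponding distance for $(e_i,\xi_i)$. Its conditional mean given the errors is therefore $o_P(1)$, uniformly in $u$.

The distance is also $CN^{-1/2}$-Lipschitz in $(\xi_i)$. So it exceeds its conditional mean by $\beta$ with probability at most $e^{-cn\beta^2}$. Take a union bound over $\beta$-nets, which have $e^{o(n)}$ points in total.

With probability at least $1-e^{-cn+o(n)}$, the empirical $L^2$ norm is at most twice the population norm on every space. This extends the bound from the nets to all $u$. Now let $\beta\downarrow0$. ∎

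The next lemma controls correlations in the design. It shows that, for most arrangements, one predictor can stand in for at most one signal. Split the rows into
$$K_0=\{k:\|b^k\|^2\le\ell^{1/4}/n\},\qquad K_2=\{k:\|b^k\|^2>\ell^2/n\},\qquad K_1=[d]\setminus(K_0\cup K_2).$$
Then $|K_1\cup K_2|\le Ln\ell^{-1/4}$ and $\lambda|K_2|\to0$. We use the following terms.

- The *neighborhood* of a position $r$ is $\mathcal N(r)=\{r':|\Sigma_{rr'}|\ge1/\ell\}$. It has at most $L^2\ell^2$ elements.
- A row $k\in K_1$ is *isolated* if $\mathcal N(\pi(k))$ is disjoint from $\mathcal N(\pi(k'))$ for all other $k'\in K_1\cup K_2$. It then *owns* the positions in $\mathcal N(\pi(k))$.
- $K^\circ$ is the set of isolated rows and $\mathcal O$ is the set of owned positions, so $|\mathcal O|\le n\ell^2$ for large $n$. The set of owners of positions in $A$ is $\operatorname{own}(A)$.
- A set $D$ is *admissible* if $K_0\subset D\subset K_0\cup K_1$ and $|D^c|\le m$, where $m=\lceil n\ell^{-1/3}\rceil$.

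By Proposition 1b, each $T_a$ is admissible for large $n$. Let $B[D]$ be the part of $B_\pi$ that comes from the rows in $D$, and let $u_D=B[D]^\top x$.

**Lemma 3.** *For all but a vanishing fraction of arrangements,*
$$\operatorname{Cov}(u_D)=M_D+o(1),\qquad\|\operatorname{Cov}(x_{A\cup\pi(D^c)},u_D)\|=o(1),$$
*uniformly over admissible $D$ and over sets $A$ with $|A|\le m$ and $\operatorname{own}(A)\cap D=\emptyset$.*

*Proof.* Let $\Sigma^\sharp$ keep the entries of $\Sigma$ of magnitude at least $1/\ell$, and let $\Sigma^\flat=\Sigma-\Sigma^\sharp$. The absolute row sums of $\Sigma^\sharp$ are at most $L^2\ell$, so both matrices have operator norm at most $C\ell$. Let $\|\cdot\|_{(m)}$ be the largest norm of a submatrix with $m$ rows. We claim that
$$\max_{D\text{ admissible}}\big\|\Sigma B[D]-\Sigma^\sharp B[D\cap K^\circ]\big\|_{(m)}=o_P(1).\tag{A5}$$
The difference in (A5) equals
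$$\Sigma B[K_0]+\Sigma^\sharp B[(D\cap K_1)\setminus K^\circ]+\Sigma^\flat B[D\cap K_1].$$
It suffices to bound these terms for one column $(\beta_k)$ of $B$.

We first record a moment bound. Let $S$ be symmetric, with entries bounded by $\mu$ and rows of norm at most $L$. Let $\xi=\sum_{k\in K}\varsigma_k\beta_kS_{\cdot,\pi(k)}$, where the positions are sampled uniformly with or without replacement. Then
$$\mathbb E\|\xi\|_{(m)}^4\le m\,\mathbb E\|\xi\|_4^4\le3m\sum_r\mathbb E\Big(\sum_{k\in K}\beta_k^2S_{r,\pi(k)}^2\Big)^2\le Cm\Big(\mu^2\max_{k\in K}\beta_k^2+\frac1d\Big).\tag{A6}$$

*First term.* Take $S=\Sigma$ and $K=K_0$. The bound (A6) tends to zero.

*Second term.* A row of $K_1$ fails to be isolated with probability at most $Cn\ell^4/d\le C\ell^4e^{-\ell}$. Hence $\operatorname{tr}M_{K_1\setminus K^\circ}=o_P(\ell^{-2})$, which suffices.

*Third term.* For every $D$, its norm is at most
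$$\sup_v\sum_{k\in K_1}\big|\beta_k(\Sigma^\flat v)_{\pi(k)}\big|,$$
where $v$ ranges over unit vectors with at most $m$ nonzero entries. Couple $(\pi(k))_{k\in K_1}$ with independent uniform positions so that each position differs with probability at most $n/d$. The rows at which they differ contribute $O_P(\ell\sqrt{n/d})=o_P(1)$.

For independent positions, the sum has mean at most $C\ell\sqrt{n/d}$ for each $v$. By symmetrization and the contraction inequality, the expected supremum of the centered sum is at most $2\mathbb E\|\xi\|_{(m)}$, with $S=\Sigma^\flat$ and $K=K_1$. By (A6) this is $O((m/n)^{1/4})=o(1)$. This proves (A5).

The matrix $\Sigma^\sharp B[D\cap K^\circ]$ vanishes outside the positions owned by $D$. In particular it vanishes on $A\cup\pi(D^c)$, so (A5) gives the second assertion.

For the first assertion, put $R=\Sigma-I$, $D_0=K_0\cup K_1$ and $U=D_0\setminus D$. Then
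$$\operatorname{Cov}(u_D)-M_D=B[D_0]^\top RB[D_0]-B[U]^\top RB[D_0]-B[D]^\top RB[U].$$
The first term has second moment at most $C\|R\|^2/d^2=O(1/d)$, by the random signs. For admissible $D'$, the matrix $\Sigma^\sharp B[D'\cap K^\circ]$ equals $B[D'\cap K^\circ]$ on $\pi(K_1)$. So (A5) and the bound on nonisolated rows show that $RB[D']$ is uniformly $o_P(1)$ on $\pi(U)$. Taking $D'=D_0$ and $D'=D$ handles the other two terms. ∎

We call the arrangements in Lemma 3 *good*.

### A.4 Proof of Theorem 2a

Condition on a good arrangement and on the pilot sample. Write $\mathcal L(B',g)$ for the average loss in (5).

**Step 1: reduction.** The loss is bounded below by Lemma 1a. With probability tending to one, it is bounded above at $(0,f)$. Hence $|\operatorname{supp}\hat B|\le C/\lambda$, and we restrict attention to supports of this size.

For $k\le C/\lambda$,
$$\binom dk\le\exp\{k\ell+k\log(en/k)\}=e^{k\ell+o(n)}.$$
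There are thus $e^{O(n)}$ such supports $A$. A union bound gives $\max_A\|X_A\|_{\rm op}\le C\sqrt n$ with probability tending to one.

Now $w_i$ differs from $e_i+u_{[d],i}$ by a Gaussian vector with covariance $o(1)$. By (A2), dropping this vector changes the loss by $o_P(1)$ uniformly. In Steps 2 and 3 we therefore take $w=e+u_{[d]}$.

**Step 2: a lower bound on the loss.** For a support $A$, put
$$D=D(A)=(K_0\cup K_1)\setminus\operatorname{own}(A),\qquad A^0=A\setminus\mathcal O,\qquad\bar A=A\cup\pi(D^c).$$
We claim that, uniformly over $g$ and over $B'$ with support $A$,
$$\mathcal L(B',g)\ge H(M_D)-\lambda|A^0|-o_P(1).\tag{A7}$$

Let $\tilde u=u_D-\mathbb E(u_D\mid x_{\bar A})$ and $\tilde M=\operatorname{Cov}(\tilde u)$. By Lemma 3, $\operatorname{Cov}(u_D-\tilde u)=o(1)$ and $\tilde M=M_D+o(1)$. A chi-square bound and a union over the $e^{O(n)}$ supports give $\max_A\sum_i\|u_{D,i}-\tilde u_i\|^2=o_P(n)$. All the vectors $u_D$ have coordinates in one space of dimension $o(n)$. Lemma 2 and (A2) therefore give, uniformly in $A$,
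$$-\frac1{n_1}\sum_i\log f_{\tilde M}(e_i+\tilde u_i)=H(M_D)+o_P(1).\tag{A8}$$

Fix $\beta>0$. There is a finite set of nonnegative functions $g'$ with $\int g'\le e^{2\beta}$ such that every $g\in\mathcal F(L_1)$ satisfies $g(w)\le g'(w)e^{\beta\|w\|^2}$ for one of them. To construct it, use Lemma 1b on a large ball and take $g'=Ce^{-\beta\|w\|^2}$ outside the ball.

The vector $w-B'^\top x$ equals $e+\tilde u$ plus a function of $x_{\bar A}$, and $e+\tilde u$ is independent of $x_{\bar A}$. Hence
$$\mathbb E\prod_i\frac{g'(w_i-B'^\top x_i)}{f_{\tilde M}(e_i+\tilde u_i)}\le e^{2\beta n_1}.$$

Since $|\mathcal O|\le n\ell^2$, there are only $e^{o(n)}$ choices of $A\cap\mathcal O$. So at most $e^{k\ell+o(n)}$ supports have $|A^0|=k$. Each support carries a $\beta$-net of matrices $B'$ with $e^{o(n)}$ points. By Markov's inequality and a union bound, with probability tending to one all the products above, with $B'$ in a net, are at most $\exp(\ell|A^0|+3\beta n_1)$.

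Passing from the nets to all $(B',g)$ changes the loss bound by at most $C\beta$. Combining this with (A8) and letting $\beta\downarrow0$ proves (A7).

**Step 3: the selected model.** Let $\hat A=\operatorname{supp}\hat B$, $\hat D=D(\hat A)$ and $T=T_{1+\epsilon}$. By Lemmas 2 and 3, the candidate $(B[T^c],f_{M_T})$ has criterion value at most $F_{1+\epsilon}(T)+o_P(1)$.

Each position has at most one owner, so $|\hat A|\ge|\hat A^0|+|\hat D^c|-|K_2|$. With (A7) this gives
$$\begin{aligned}F_{1+\epsilon}(\hat D)+\epsilon\lambda|\hat A^0|-o_P(1)&\le\mathcal L(\hat B,\hat g)+(1+\epsilon)\lambda|\hat A|\\&\le\min F_{1+\epsilon}+o_P(1).\end{aligned}$$
Three facts follow:

- $\hat D$ minimizes $F_{1+\epsilon}$ up to $o_P(1)$;
- $\lambda|\hat A^0|=o_P(1)$;
- $\mathcal L(\hat B,\hat g)\le H(M_{\hat D})+o_P(1)$.

By the second fact, $\hat A$ lies in a deterministic family of $e^{o(n)}$ sets with probability tending to one. Lemma 2 therefore applies to
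$$\hat u=u_{[d]}-\hat B^\top x=u_{\hat D}+\xi,\qquad\xi=(B[\hat D^c]-\hat B)^\top x .$$
Let $\hat M=\operatorname{Cov}(\hat u)$, where covariances are taken over a fresh $x$. Lemma 3 gives $\hat M=M_{\hat D}+\operatorname{Cov}(\xi)+o(1)$. Lemma 2 and (A2) give
$$\mathcal L(\hat B,\hat g)=H(\hat M)+\mathrm{KL}(f_{\hat M}\|\hat g)+o_P(1).$$
Comparing with the third fact and using (A3), we conclude that
$$\hat M=M_{\hat D}+o_P(1),\qquad\|\hat B-B[\hat D^c]\|=o_P(1),\qquad\mathrm{KL}(f_{\hat M}\|\hat g)=o_P(1).\tag{A9}$$

**Step 4: the variance.** Return to the actual $w_i$. The empirical law of $(e_i',\,w_i-\hat B^\top x_i)$ is within $o_P(1)$ in $\mathcal W_2$ of the law of $(e,e+u)$, where $u\sim N(0,\hat M)$ is independent of $e$.

By (A9), Pinsker's inequality and Lemma 1c, $\psi_{\hat g}-\psi_{\hat M}\to0$ locally uniformly in probability. Also $\psi_{M_0}\to\psi_f$ locally uniformly, and all these scores grow at most linearly. Since $\psi_{\hat M}(e+u)=\mathbb E\{\psi_f(e)\mid e+u\}$, formula (A4) gives
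$$\hat J=\mathcal I(\hat M)+o_P(1),\qquad\hat Q=\mathcal I(\hat M)+o_P(1).$$
Therefore $\hat V=\theta_{jj}\mathcal I(M_{\hat D})^{-1}+o_P(1)$. By Proposition 1c,
$$M_{T_1}-o_P(1)I\preceq M_{\hat D}\preceq M_{T_{1+2\epsilon}}+o_P(1)I .$$
Monotonicity and continuity of $\mathcal I$ now give the stated bounds on $\hat V$.

**Step 5: the event $\mathcal C$.** Step 4 verifies the conditions on singular values. By (A9), with probability tending to one, $\|\hat B\|\le L_1-1$ and $\max_r\|X_r\|^2\le2n_1$.

Add $\sqrt\lambda\,v$ to row $r$ of $\hat B$, where $\|v\|=1$. The criterion cannot decrease, so (4) gives
$$0\le-\sqrt\lambda\,v^\top\Psi^\top X_r/n_1+L_1\lambda+2\lambda .$$
Hence $\|\Psi^\top X_r\|\le(L_1+2)\sqrt{n\log p}$ for every $r$, and $\mathbb P_h(\mathcal C)\to1$. ∎

### A.5 Proof of Theorem 2b

Let $T=T_{1-\epsilon}$, and let $\mathcal R$ denote the revealed positions and signs. After subtracting the known terms, we observe $\mathcal R$, the $x_i$, the $z_i$ and
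$$y_i^\circ=w_i+n^{-1/2}z_ih,\qquad\text{where now }w_i=e_i+u_{T,i}.$$

**Step 1: the rows in $T$ act as noise.** Consider $N=\lceil(1+\epsilon)n\rceil$ samples $(x_i,w_i)$. Let $(\pi',\varsigma')$ be a copy of the arrangement that is conditionally independent of everything given $\mathcal R$. Define $B'[\cdot]$ from this copy, and let $u'=B'[T]^\top x$. The conditional density of $(w_i)$ given $\mathcal R$ and the predictors, relative to $f_{M_T}^{\otimes N}$, is
$$\Lambda=\mathbb E'\prod_{i\le N}\frac{f(w_i-u_i')}{f_{M_T}(w_i)},$$
where $\mathbb E'$ averages over the copy. We prove that
$$\mathbb E\log\Lambda=o(n).\tag{A10}$$

Fix a good true arrangement, and put $\omega=(1-\epsilon^2/2)\ell$. Suppose $J$ counts how many of $k_1$ specified rows of $T$ are sent by $\pi'$ into $k_2$ specified positions, where $k_1k_2\le Cn^2\ell^2$. Comparing the hypergeometric law with the binomial law gives
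$$\mathbb E'e^{\omega J}\le\exp(k_1k_2e^\omega/|T|)\le\exp\big(Cn\ell^2e^{-\epsilon^2\ell/2}\big)=e^{o(n)}.\tag{A11}$$

Define
$$T^+=\{k\in T:\|b^k\|^2>\sqrt\ell/n\},\qquad U=T\cap\operatorname{own}(\pi'(T^+)),\qquad D=T\setminus U .$$
Since $|T^+|\le Ln/\sqrt\ell$, the set $D$ is admissible. Since $|U|\le|\pi'(T^+)\cap\mathcal O|$, (A11) gives $\mathbb E'e^{\omega|U|}=e^{o(n)}$.

By Lemma 3, $u_D$ has covariance $o(1)$ with both $u_U$ and $B'[T^+]^\top x$. We next show the same for $B'[T\setminus T^+]^\top x$, outside a very small set of copies.

For a fixed admissible $D$, an entry of this last covariance has the form
$$\sum_{k\in T\setminus T^+}\varsigma_k'\beta_kv_{\pi'(k)},$$
where $(\beta_k)$ is a column of $B$ and $v$ is a column of $\Sigma B[D]$, so $\|v\|\le C$. Split the terms into two groups.

- The terms with $\min(\beta_k^2,v_{\pi'(k)}^2)\le1/(n\ell)$ have sum of squares at most $C/(n\ell)$. By Hoeffding's inequality, their sum exceeds $\ell^{-1/8}$ in magnitude with probability at most $2e^{-cn\ell^{3/4}}$.
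- If there are $J$ other terms, their sum is at most $C(J\sqrt\ell/n)^{1/2}$ in magnitude. Here (A11) applies with $k_1,k_2\le Cn\ell$. So $J\le n\ell^{-3/4}$ except with probability $e^{-cn\ell^{1/4}}$.

There are at most $2^n$ admissible sets. A union bound shows that, outside a set of copies of probability $e^{-cn\ell^{1/4}}$,
$$\operatorname{Cov}(u_D,\,u_U-u')=o(1).\tag{A12}$$

Let $\mathcal V$ be the linear span of $x_{\pi(K_1)}$ and the coordinates of $u_T$. It has dimension $o(n)$ and contains the coordinates of $u_D$. Let $\mathcal G$ be generated by the true arrangement, the errors and the $N$ samples of the variables in $\mathcal V$.

For a fixed copy, let $\xi$ be the $L^2$ projection of $u'$ on $\mathcal V$, and let $M'=\operatorname{Cov}(u'-\xi)$. The vectors $u_i'-\xi_i$ are independent of $\mathcal G$, so
$$\mathbb E(\Lambda\mid\mathcal G)=\mathbb E'\prod_{i\le N}\frac{f_{M'}(w_i-\xi_i)}{f_{M_T}(w_i)}.\tag{A13}$$

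Apply Lemma 2 to $\mathcal V$, and use (A2) and the nonnegativity of the Kullback–Leibler divergence. Uniformly over copies, the logarithm of the product in (A13) is at most
$$N\{H(M_T)-H(\operatorname{Cov}(u_T-\xi))\}+o_P(n).$$

Now $u_T-\xi=u_D+(u_U-\xi)$ and $\operatorname{Cov}(u_D,\xi)=\operatorname{Cov}(u_D,u')$. When (A12) holds, $\operatorname{Cov}(u_T-\xi)\succeq M_D-o(1)I$. By optimality of $T$, the preceding bound is then at most
$$N\{H(M_T)-H(M_{T\setminus U})\}+o_P(n)\le N(1-\epsilon)\lambda|U|+o_P(n)\le\omega|U|+o_P(n).$$

For every copy and every true arrangement, Lemma 1a bounds the logarithm of the product by $C\sum_i(1+\|w_i\|^2)$. Thus, on a $\mathcal G$-event of probability tending to one,
$$\mathbb E(\Lambda\mid\mathcal G)\le e^{o(n)}\,\mathbb E'e^{\omega|U|}+e^{Cn-cn\ell^{1/4}}=e^{o(n)}.$$
The crude bound has $L^2$ norm $O(n)$, so its expectation on the complementary event is $o(n)$. Jensen's inequality gives $0\le\mathbb E\log\Lambda\le\mathbb E\log\mathbb E(\Lambda\mid\mathcal G)$, which proves (A10).

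**Step 2: the score of the mixture.** Let $\kappa_i$ be the expected Kullback–Leibler divergence between the conditional density of $w_i$ given $(\mathcal R,x_{\le i},w_{<i})$ and $f_{M_T}$. The chain rule gives $\sum_{i\le N}\kappa_i=\mathbb E\log\Lambda$. By exchangeability and convexity, $\kappa_i$ is nondecreasing. Hence
$$\kappa_n\le\frac{\mathbb E\log\Lambda}{N-n}\to0 .$$

Return to $n$ samples, and let $W$ now have rows $w_i$. Let $g(W)$ be the density of $W$ given $\mathcal R$ and the $x_i$, and put $\rho_i(W)=-\nabla_{w_i}\log g(W)$. Then $\rho_i(W)=\psi_{g_i}(w_i)$, where $g_i$ is the conditional density of $w_i$ given also the other rows of $W$.

The density $g_i$ is a location mixture of $f$, and its fourth moment is $O_P(1)$. By Pinsker's inequality, $\int|g_i-f_{M_T}|=o_P(1)$.

Let $\tilde M=\operatorname{Cov}(u_T)$ given the arrangement, so $\tilde M=M_T+o_P(1)$. Lemma 1c gives $\rho_i(W)-\psi_{\tilde M}(w_i)=o_P(1)$. Both terms are conditional expectations of $\psi_f(e_i)$, which has a finite fourth moment. Therefore
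$$\mathbb E\|\rho_i(W)-\psi_{\tilde M}(w_i)\|^2\to0,\tag{A14}$$
and this expectation does not depend on $i$.

**Step 3: local asymptotic normality.** Put $W^v=Y^\circ-vn^{-1/2}zh^\top$ for $v\in[0,1]$. The log-likelihood ratio of $\mathbb P_h$ to $\mathbb P_0$ for the observed data is
$$\log\frac{g(W^1)}{g(W^0)}=\int_0^1n^{-1/2}\sum_iz_ih^\top\rho_i(W^v)\,dv .$$
Let $\Delta_v$ be the change in the integrand when $\rho_i(W^v)$ is replaced by $\psi_{\tilde M}(w_i^v)$. Under $\mathbb P_{vh}$ we have $W^v=W$, and $z$ is independent of $W$, the $x_i$ and the arrangement. So (A14) gives $\sup_v\mathbb E_{vh}\Delta_v^2\to0$.

We transfer this bound to $\mathbb P_0$. For the joint law of the data and the arrangement, (4) shows that $d\mathbb P_{vh}/d\mathbb P_0\ge e^{-\Xi}$ for all $v\in[0,1]$, where
$$\Xi=\Big|n^{-1/2}\sum_iz_ih^\top\psi_f(e_i)\Big|+\frac{L\|h\|^2\|z\|^2}{2n}=O_{\mathbb P_0}(1).$$
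Hence
$$\mathbb E_0\Big(e^{-\Xi}\int_0^1|\Delta_v|\,dv\Big)\le\int_0^1\mathbb E_{vh}|\Delta_v|\,dv\to0 .$$
Under $\mathbb P_0$, the log-likelihood ratio therefore equals
$$\sum_i\log\frac{f_{\tilde M}(w_i-n^{-1/2}z_ih)}{f_{\tilde M}(w_i)}+o_P(1).$$

Given the arrangement, this sum is the log-likelihood ratio of an ordinary regression on $z$ with error density $f_{\tilde M}$. By Lemma 1, the map $M\mapsto\nabla\sqrt{f_M}$ is continuous in $L^2$. These location families are therefore differentiable in quadratic mean, uniformly over bounded $M$. Le Cam's expansion shows that the sum equals
$$h^\top S_n-\tfrac12h^\top V_n(1-\epsilon)^{-1}h+o_P(1),\qquad S_n=n^{-1/2}\sum_iz_i\psi_{\tilde M}(w_i).$$
Given $W$ and the arrangement, $S_n$ is centered Gaussian with covariance $V_n(1-\epsilon)^{-1}+o_P(1)$. This proves local asymptotic normality.

**Step 4: intervals.** Pass to a subsequence along which $V_n(1-\epsilon)\to V$, and choose $c'\in(c,c_\alpha)$. The local asymptotic minimax theorem (Ref. [28], Theorem 3.11.5) states that any estimators $\check h$ of $h_t$ satisfy
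$$\sup_{\mathcal H\text{ finite}}\ \liminf_n\ \max_{h\in\mathcal H}\mathbb P_h\big(|\check h-h_t|>c'\sqrt{V_{tt}}\big)\ge\mathbb P(|N(0,1)|>c')>\alpha .$$
If the intervals $\mathcal J_n$ existed, take $\check h=\sqrt n\,\{\operatorname{midpoint}(\mathcal J_n)-b^j_t\}$. The left side would then be at most $\alpha$, a contradiction. ∎
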